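\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact parameter conditions for a variable metric forward-backward splitting algorithm with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The variable metric forward-backward algorithm finds a zero of the sum of a maximal monotone operator and a $\beta$-cocoercive operator. We consider step sizes $\gamma_k$, metrics $U_k$ satisfying the usual one-sided condition, and relaxation parameters $0<\lambda_k\le 2-t_k$, where $t_k=\gamma_k\|U_k\|/(2\beta)$. In this range we determine exactly which sequences $(t_k,\lambda_k)$ guarantee weak convergence. With $h_k=\lambda_kt_k$, the series $\sum h_k$ must diverge, and the $h_k$-weighted averages of $t_k$ and of $1-h_k$ over all sufficiently long windows must be bounded away from zero. Sufficiency removes the pointwise margins and the bounded variation hypotheses of earlier theorems. For necessity we construct, for each sequence that violates the criterion, a linear problem on which the algorithm fails. It follows that the divergent series conditions known for the Krasnosel'ski\u{\i}-Mann and proximal point algorithms do not extend to variable metrics. Applications to fixed point, variational inequality and convex minimization problems are included.

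\section{Introduction}

We work in a real Hilbert space $H$ and study the inclusion
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in Ax+Bx,
\end{equation}
with $A:H\to2^H$ maximal monotone and $B:H\to H$ $\beta$-cocoercive. Its solution set is denoted by $\Omega$. The standard method for (\ref{problem}) is forward-backward splitting \cite{LM}, whose relaxed form is
\[
x_{k+1}=x_k+\lambda_k\big(J_{\gamma_kA}(x_k-\gamma_kBx_k)-x_k\big).
\]
Combettes \cite{C04} treated $\gamma_k<2\beta$ and $\lambda_k\le1$, and Combettes and Yamada \cite{CY} raised the bound on $\lambda_k$ to $2-\gamma_k/(2\beta)$. Step sizes up to $4\beta$ were admitted later \cite{LP,Gis,BDP,AT}. For a constant step size $\gamma$, the condition $\sum\lambda_k(2-\gamma/(2\beta)-\lambda_k)=+\infty$ suffices \cite{AT}. Results with variable step sizes usually keep the parameters at a positive distance from the boundary of their range; see \cite{CY,Gis} and the recent paper \cite{ADT}.

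Combettes and V\~u \cite{CV14} allowed the metric to change as well. Their scheme is
\begin{equation}\label{alg}
\left\{
\begin{aligned}
y_k&=x_k-\gamma_kU_k(Bx_k+b_k),\\
x_{k+1}&=x_k+\lambda_k\big(J_{\gamma_kU_kA}(y_k)+a_k-x_k\big),
\end{aligned}
\right.
\end{equation}
where $a_k,b_k$ are errors and the self-adjoint operators $U_k$ satisfy
\begin{equation}\label{metric}
\alpha I\preceq U_k\preceq\mu I,\qquad (1+\eta_k)U_{k+1}\succeq U_k,\qquad \eta_k\ge0,\qquad \sum_k\eta_k<+\infty
\end{equation}
for some $\alpha,\mu>0$. To compare the known results, put
\begin{equation}\label{th}
t_k=\frac{\gamma_k\|U_k\|}{2\beta},\qquad h_k=\lambda_kt_k .
\end{equation}
In \cite{CV14}, $t_k$ stays in a compact subset of $(0,1)$ and $\lambda_k\in[\epsilon,1]$. Glaudin \cite[Proposition 5]{Gl} and Cui, Tang and Zhu \cite[Theorem 3.1]{CTZ} added over-relaxation. The latter theorem assumes $\epsilon\le t_k<1$ and $\epsilon\le\lambda_k\le2-t_k-\epsilon$. In \cite[Theorem 3.2]{CTZ}, the margins on $\lambda_k$ are replaced by $\sum\lambda_k(2-t_k-\lambda_k)=+\infty$. In exchange, $t_k$ must stay in a compact subset of $(0,1)$, and the sequences $\gamma_k$, $t_k$ and $U_k^{-1}x$ ($x\in H$) must have bounded variation.

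For a fixed metric, much less is needed in two special cases. If $A=0$, then $\sum h_k(1-h_k)=+\infty$ suffices \cite{Reich}. If $B=0$ and $\lambda_k=1$, then $\sum\gamma_k^2=+\infty$ suffices \cite{BL}. Santamaria \cite{San} recently showed that a divergent series condition is necessary and sufficient for an extended Douglas-Rachford method. One might therefore expect (\ref{alg}) to be governed by divergent series too.

This paper finds the exact condition, and it is of a different kind. We consider the range
\begin{equation}\label{range}
t_k>0,\qquad 0<\lambda_k\le2-t_k ,
\end{equation}
in which $0<h_k\le1$, because
\begin{equation}\label{oneminus}
1-h_k=(1-t_k)^2+t_k(2-t_k-\lambda_k).
\end{equation}
A \emph{window} is a finite interval $K\subset\N$, and its \emph{length} is $\sum_{k\in K}h_k$. Our conditions are the following.
\begin{itemize}
\item[(C0)] $\sum_kh_k=+\infty$.
\item[(C1)] For some $L$, every window $K$ of length at least $L$ satisfies $\sum_{k\in K}h_kt_k\ge1$.
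\item[(C2)] For some $L$, every window $K$ of length at least $L$ satisfies $\sum_{k\in K}h_k(1-h_k)\ge1$.
\end{itemize}
The last two have the form of the persistent excitation conditions of control theory \cite{MN}. Theorem \ref{suff} shows that (C0)--(C2) imply weak convergence to a solution. It contains the weak convergence theorems for (\ref{alg}) quoted above. Theorem \ref{nec} shows that for \emph{every} sequence in (\ref{range}) that violates one of the three conditions, the algorithm fails on some problem with some metrics satisfying (\ref{metric}). Hence, under (\ref{metric}) and (\ref{range}), the hypotheses on $(t_k,\lambda_k)$ cannot be weakened further.

Section 2 fixes notation and collects the tools that we quote. Section 3 proves sufficiency and then necessity. Section 4 contains applications, and Section 5 concludes.

\section{Preliminaries}

Our terminology follows \cite{BC}. For bounded self-adjoint operators, $U\succeq V$ means $\ip{Ux}{x}\ge\ip{Vx}{x}$ for all $x$. If $M\succeq\alpha I$ with $\alpha>0$, we write $\|x\|_M=\ip{Mx}{x}^{1/2}$. The resolvent of $A$ is $J_A=(I+A)^{-1}$.

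\begin{definition}
An operator $B:H\to H$ is $\beta$-cocoercive, with $\beta>0$, if $\ip{Bx-Bz}{x-z}\ge\beta\|Bx-Bz\|^2$ for all $x,z\in H$.
\end{definition}

Such an operator is $1/\beta$-Lipschitz, and $B$ is $\frac12$-cocoercive exactly when $I-B$ is nonexpansive. In (\ref{problem}), the sum $A+B$ is maximal monotone. We measure progress by the residual
\[
r(x)=\|x-J_{A+B}x\| .
\]
The function $r$ is $1$-Lipschitz, and $r(y)\le\|w\|$ whenever $w\in(A+B)y$. By the demiclosedness principle, if $r(x_k)\to0$, then every weak sequential cluster point of $\{x_k\}$ lies in $\Omega$.

\begin{lemma}[{\cite[Lemma 3.7]{CV14}}]\label{resolvent}
Let $A$ be maximal monotone and let $U\succeq\alpha I$ with $\alpha>0$. Then $J_{UA}$ is single-valued, defined on $H$, and firmly nonexpansive for $\|\cdot\|_{U^{-1}}$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 3.2 and Theorem 3.3]{CV13}}]\label{fejer}
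Let $\{\eta_k\}$ and $\{\epsilon_k\}$ be nonnegative and summable. Let $I\preceq M_k\preceq\kappa I$ and $M_{k+1}\preceq(1+\eta_k)M_k$. Suppose that $\Omega\ne\emptyset$ and
\[
\|x_{k+1}-z\|_{M_{k+1}}\le(1+\eta_k)\|x_k-z\|_{M_k}+\epsilon_k\qquad(z\in\Omega,\ k\in\N).
\]
Then $\{x_k\}$ is bounded and $\|x_k-z\|_{M_k}$ converges for each $z\in\Omega$. If all weak sequential cluster points of $\{x_k\}$ lie in $\Omega$, then $\{x_k\}$ converges weakly to a point of $\Omega$.
\end{lemma}

\begin{remark}\label{normal}
The iterates (\ref{alg}) do not change if $(A,B,b_k,U_k,\gamma_k)$ is replaced by
\[
(2\beta A,\ 2\beta B,\ 2\beta b_k,\ U_k/\|U_k\|,\ t_k).
\]
The new metrics satisfy (\ref{metric}) with $1+\eta_k'=(1+\eta_k)\|U_{k+1}\|/\|U_k\|\ge1$. Indeed, the partial products of these numbers are at most $(\mu/\alpha)\prod(1+\eta_k)$, so $\sum\eta'_k<+\infty$. This also shows that $\|U_k\|$ has a positive limit. We may therefore assume that
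\begin{equation}\label{norm}
\beta=\tfrac12,\quad\gamma_k=t_k,\quad I\preceq M_k:=U_k^{-1}\preceq\kappa I,\quad M_{k+1}\preceq(1+\eta_k)M_k .
\end{equation}
\end{remark}

\section{Variable metric forward-backward splitting algorithm}

In the lemmas and proofs of this section, (\ref{range}) and (\ref{norm}) are in force. We write
\[
T_k=J_{t_kU_kA}(I-t_kU_kB),\qquad S_k=I+\lambda_k(T_k-I),\qquad\tau_k=\sum_{i<k}h_i ,
\]
and regard $\tau_k$ as the time at which step $k$ begins.

\subsection{Sufficiency of the conditions}

We need two lemmas. Part (i) of the first is the known averagedness estimate \cite{CY,Gl,CTZ,BDP} with its remainder retained. Part (ii) extracts from that remainder a fourth order bound, which remains effective when $\lambda_k=2-t_k$.

\begin{lemma}\label{diss}
Let $x,z\in H$ and $k\in\N$. Put $u=x-z$, $d=(x-T_kx)-(z-T_kz)$, $g=Bx-Bz$ and
\[
\Delta=\|u\|_{M_k}^2-\|S_kx-S_kz\|_{M_k}^2 .
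\]
\emph{(i)} $\Delta\ge0$ and $\|d\|_{M_k}\le6\|u\|_{M_k}$.

\noindent\emph{(ii)} If $\|u\|\le R$, there is a constant $C$, depending only on $R$ and $\kappa$, such that
\[
h_k(1-h_k)\big(\|d\|^4+\|g\|^4\big)+h_k\|M_kd-g\|^2\le C\Delta .
\]
\end{lemma}

\begin{proof}
We omit the index $k$. Lemma \ref{resolvent} gives $\|Tx-Tz\|_M\le\|u\|_M+t\|g\|\le5\|u\|_M$, and the bound on $d$ follows. Since $t^{-1}M(x-Tx)-Bx\in ATx$, and likewise for $z$, the numbers
\[
\sigma_A=\ip{t^{-1}Md-g}{u-d},\qquad\sigma_B=\ip gu-\tfrac12\|g\|^2,\qquad\nu=\ip{(M-I)d}{d}
\]
are nonnegative. Let $e=g-d$ and $q=2\sigma_A+2\sigma_B+\nu+\|e\|^2$. Then
\begin{equation}\label{first}
2\ip{Md}{u}=2\|d\|_M^2+2t(\sigma_A+\sigma_B)+t\|g\|^2-2t\ip gd=(2-t)\|d\|_M^2+tq .
\end{equation}
As $Sx-Sz=u-\lambda d$, we obtain
\begin{equation}\label{identity}
\Delta=\lambda(2-t-\lambda)\|d\|_M^2+hq .
\end{equation}
This proves (i).

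We have $Md-g=(M-I)d-e$ and $\|(M-I)d\|^2\le\kappa\nu$, so $\|Md-g\|^2\le Cq$. Next we compute the left side of (\ref{first}) without using $\sigma_A$:
\[
2\ip{Md}{u}=2\sigma_B+\|d+e\|^2+2\ip{Md-g}{u}.
\]
Comparing with (\ref{first}) and using $\|d\|^2=\|d\|_M^2-\nu$, we find
\[
(1-t)\|d\|_M^2=-tq+2\sigma_B-\nu+\|e\|^2+2\ip de+2\ip{Md-g}{u}.
\]
Thus $|1-t|\,\|d\|^2\le C(q+\sqrt q)$. The left side is also bounded, so considering $q\le1$ and $q>1$ separately gives $(1-t)^2\|d\|^4\le Cq$. By (\ref{oneminus}) and (\ref{identity}),
\[
h(1-h)\|d\|^4=h(1-t)^2\|d\|^4+t^2\lambda(2-t-\lambda)\|d\|^4\le C\Delta .
\]
Finally, $e$ is bounded, so $\|g\|^4\le8\|d\|^4+8\|e\|^4\le8\|d\|^4+Cq$. Since $hq\le\Delta$, (ii) follows.
\end{proof}

\begin{lemma}\label{approx}
There is a constant $C$, depending only on $\kappa$ and $\sum\eta_k$, with the following properties.

\noindent\emph{(i)} $t_kr(x)\le C\|x-T_kx\|$ and $\|x-T_kx\|\le Cr(x)$ for all $x$ and $k$.

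\noindent\emph{(ii)} If $x_{k+1}=S_kx_k+\xi_k$ for all $k$ and $w\in(A+B)y$, then for $m\le n$,
\[
\|x_n-y\|\le C\Big(\|x_m-y\|+(\tau_n-\tau_m)\|w\|+\sum_{k\ge m}\|\xi_k\|\Big).
\]
\end{lemma}

\begin{proof}
If $w\in(A+B)y$, then $y=J_{t_kU_kA}(y-t_kU_kBy+t_kU_kw)$. Hence
\begin{equation}\label{almost}
\|T_ky-y\|_{M_k}\le t_k\|w\| .
\end{equation}
By Lemma \ref{diss}(i), $\|S_kx_k-y\|_{M_k}\le\|x_k-y\|_{M_k}+h_k\|w\|$. Iterating this with (\ref{norm}) gives (ii).

Taking $y=J_{A+B}x$ and $w=x-y$ in (\ref{almost}), we get $\|x-T_kx\|\le6\|x-y\|_{M_k}+2\|w\|\le Cr(x)$. For the other inequality let $p=T_kx$. Then
\begin{equation}\label{element}
t_k^{-1}M_k(x-p)-Bx+Bp\in(A+B)p,
\end{equation}
so $r(x)\le\|x-p\|+r(p)\le(3+\kappa/t_k)\|x-p\|$.
\end{proof}

The first main result can now be proved.

\begin{theorem}\label{suff}
Let $A:H\to2^H$ be maximal monotone, let $B:H\to H$ be $\beta$-cocoercive, and suppose that $\Omega=\operatorname{zer}(A+B)\neq\emptyset$. Assume (\ref{metric}), (\ref{range}) and $\sum_k\lambda_k(\|a_k\|+\gamma_k\|b_k\|)<+\infty$. Let $\{x_k\}$ be generated by (\ref{alg}). Then

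\noindent\emph{(i)} $\lim_k\|x_k-z\|_{U_k^{-1}}$ exists for every $z\in\Omega$.

If \emph{(C0)}, \emph{(C1)} and \emph{(C2)} hold, then also

\noindent\emph{(ii)} $r(x_k)\to0$ and $\|x_k-J_{\gamma_kU_kA}(x_k-\gamma_kU_kBx_k)\|\to0$;

\noindent\emph{(iii)} $\{x_k\}$ converges weakly to a point of $\Omega$;

\noindent\emph{(iv)} $Bx_k\to Bz$ strongly for every $z\in\Omega$.
\end{theorem}

\begin{proof}
We use Remark \ref{normal}. Rescaling $A+B$ does not affect the property $r(x_k)\to0$, which says that $x_k-y_k'\to0$ and $w_k\to0$ for some $y'_k$ and $w_k\in(A+B)y_k'$.

(i) Put $\xi_k=x_{k+1}-S_kx_k$. By Lemma \ref{resolvent}, $\|\xi_k\|\le\lambda_k(\|a_k\|+t_k\|b_k\|)$, which is summable. Every $z\in\Omega$ is fixed by $T_k$. Lemmas \ref{diss}(i) and \ref{fejer} give (i) and the boundedness of $\{x_k\}$.

(ii) Fix $z\in\Omega$. Let $d_k=x_k-T_kx_k$, $g_k=Bx_k-Bz$ and $\Delta_k$ be the quantities of Lemma \ref{diss} for the pair $(x_k,z)$. We have
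\[
\Delta_k\le\|x_k-z\|_{M_k}^2-\|x_{k+1}-z\|_{M_{k+1}}^2+C(\eta_k+\|\xi_k\|).
\]
So $\sum\Delta_k<+\infty$, and Lemmas \ref{diss}(ii) and \ref{approx}(i) yield
\begin{equation}\label{sums}
\sum_kh_k(1-h_k)\big(t_k^4r(x_k)^4+\|g_k\|^4\big)+\sum_kh_k\|M_kd_k-g_k\|^2<+\infty .
\end{equation}

Let $L\ge1$ serve in both (C1) and (C2). Given $m$, let $m_1$ be the least index with $\tau_{m_1}\ge\tau_m+L$, and $m_2$ the least index with $\tau_{m_2}\ge\tau_{m_1}+L$. Then $\tau_{m_2}-\tau_m\le4L$. We claim that
\begin{equation}\label{claim}
\min_{m\le k\le m_2}r(x_k)\to0\qquad(m\to+\infty).
\end{equation}

Suppose instead that this minimum is at least $c>0$ for infinitely many $m$. The limits below are taken along these $m$. By (\ref{sums}), $\sum_{m\le k<m_2}h_k(1-h_k)t_k^4\to0$. By H\"older's inequality, $\sum_{m\le k<m_2}h_k(1-h_k)t_k\to0$. Call an index $k$ \emph{long} if $h_k>1/2$, and \emph{short} otherwise. A long index has $t_k>1/4$. Hence, with sums restricted to $[m,m_2)$,
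\begin{equation}\label{split}
\sum_{k\text{ long}}(1-h_k)\to0,\qquad\sum_{k\text{ short}}h_kt_k\to0 .
\end{equation}
For large $m$, (C1) now shows that $[m,m_1)$ contains a long index. Similarly, (C2) shows that the short indices of $[m_1,m_2)$ have total length at least $1/2$. There are at most $8L$ long indices in $[m,m_2)$. So one of them, say $k=k(m)$, is immediately followed by a window of short indices of length at least $1/(16L)$.

Let $s=1/m+\sum_{i\ge m}h_i(1-h_i)\|g_i\|^4$, so that $s\to0$. For large $m$, the indices $i$ of that window with $\tau_i-\tau_{k+1}<\sqrt s$ have total length at least $\sqrt s$. One of them satisfies $\|g_i\|^4\le2\sqrt s$. We have found $i=i(m)\ge k+1$ such that
\[
\tau_i-\tau_{k+1}\to0,\qquad Bx_i\to Bz .
\]

By (\ref{split}), $h_k\to1$. Then $t_k\to1$ by (\ref{oneminus}), and so $\lambda_k\to1$. With $p_k=T_kx_k$, it follows that $x_{k+1}-p_k=(1-\lambda_k)d_k+\xi_k\to0$. By (\ref{element}), the bounded vectors
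\[
w_k=(t_k^{-1}-1)M_kd_k+(M_kd_k-g_k)+(Bp_k-Bz)
\]
belong to $(A+B)p_k$. Lemma \ref{approx}(ii), applied from index $k+1$ with $y=p_k$, gives $x_i-p_k\to0$. Therefore $Bp_k\to Bz$. Also $M_kd_k-g_k\to0$ by (\ref{sums}), and thus $w_k\to0$. Hence $r(x_{k+1})\le\|x_{k+1}-p_k\|+\|w_k\|\to0$. This contradiction proves (\ref{claim}).

For large $n$, let $m$ be the largest index with $\tau_m\le\tau_n-4L$. Then $m_2\le n$ and $\tau_n-\tau_m\le4L+1$, and $m\to+\infty$ with $n$. Let $k$ attain the minimum in (\ref{claim}). Lemma \ref{approx}(ii) with $y=J_{A+B}x_k$ and $w=x_k-y$ gives
\[
r(x_n)\le\|x_n-y\|+\|w\|\le\big(C(4L+2)+1\big)r(x_k)+C\sum_{j\ge m}\|\xi_j\|\to0 .
\]
The second limit in (ii) follows from Lemma \ref{approx}(i).

(iii) By (ii), all weak sequential cluster points lie in $\Omega$, so Lemma \ref{fejer} applies.

(iv) Let $z_k=J_{A+B}x_k$. Monotonicity of $A$ and cocoercivity of $B$ give
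\[
\tfrac12\|Bz_k-Bz\|^2\le\ip{x_k-z_k}{z_k-z}\to0 .
\]
Since $\|Bx_k-Bz_k\|\le2r(x_k)$, the conclusion follows.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{suff}, suppose that $\inf_k\gamma_k>0$, that $\sum_k\lambda_k=+\infty$, and that $(1,1)$ is not a cluster point of $\{(t_k,\lambda_k)\}$. Then \emph{(i)--(iv)} hold.
\end{corollary}

\begin{proof}
We have $\inf t_k>0$, which gives (C0) and (C1). By (\ref{oneminus}), $\limsup h_k<1$, which gives (C2).
\end{proof}

\begin{remark}
Corollary \ref{cor} contains Theorems 3.1 and 3.2 of \cite{CTZ}. In the second of these, all three bounded variation hypotheses can be deleted, and $\sum\lambda_k(2-t_k-\lambda_k)=+\infty$ can be replaced by $\sum\lambda_k=+\infty$. One may even take $\lambda_k=2-t_k$ at every step.
\end{remark}

\begin{remark}\label{order}
Let $\lambda_k=1$. For $j=2,3,\dots$ in turn, take one step with $t_k=1$ and then $j$ steps with $t_k=1/j$. Conditions (C0)--(C2) hold with $L=8$, although $\{t_k\}$ clusters only at the two endpoints of the classical range. The same steps can be rearranged so that arbitrarily many with $t_k=1$ are consecutive, and then (C2) fails. Thus the criterion depends on the order of the steps.
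\end{remark}

\begin{remark}
For constant parameters, the bound $\lambda\le2-t$ cannot be exceeded. This reflects the tightness of the averagedness constant \cite{HRY}. Indeed, on $\mathbb C=\R^2$ let $U_k=I$, and let $A$ and $B$ be multiplication by $\mathrm is(1-t)/t$ and $1-\exp(-\mathrm is)$. Identity (\ref{identity}) holds for all $t,\lambda>0$. For $u=1$ we have $d=\mathrm is+O(s^2)$ and $q=O(s^4)$. If $\lambda>2-t$ and $s>0$ is small, then $S_k$ is multiplication by a fixed number of modulus greater than one.
\end{remark}

\subsection{Necessity of the conditions}

Until Theorem \ref{nec}, we assume that (C0) holds and that one of the following cases occurs. In each case we shall construct a linear operator $F$.
\begin{itemize}
\item \emph{Case 1:} (C1) fails. We put $v_k=h_kt_k$ and $(A,B)=(F,0)$.
\item \emph{Case 2:} (C2) fails. We put $v_k=h_k(1-h_k)$ and $(A,B)=(0,F)$.
\end{itemize}
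In both cases, for all $\Theta,\delta>0$ there are windows $K$, starting arbitrarily late, with
\begin{equation}\label{bad}
\sum_{k\in K}h_k\ge\Theta,\qquad\sum_{k\in K}v_k\le\delta .
\end{equation}
To see this, take a very long window with $\sum v_k<1$ and discard its indices below a given one. What remains contains more than $1/\delta$ disjoint windows with lengths in $[\Theta,\Theta+1]$, and one of them satisfies (\ref{bad}).

The plan is to build an approximate orbit $\{X_k\}$ that rotates very slowly for most of the time, and so loses almost no norm. In a sparse sequence of windows (\ref{bad}), the metric accelerates it, brings it to a fixed unit vector, removes it again and slows it down. The passage from approximate orbits to true ones is standard; see \cite{PS}. Lemma \ref{transfer} and the doubling in Lemma \ref{freq} are modelled on two classical mechanical effects, resonant energy exchange and parametric pumping. Lemma \ref{zeno} uses the familiar device of projecting onto slowly turning lines, as in \cite{Hun,KM}.

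\medskip\noindent\textbf{Form of the construction.}
The space $H$ is an orthogonal sum of countably many Euclidean spaces, called \emph{blocks}, and $F$ is block diagonal. In Case 1, $F$ is skew-symmetric on each block. With its natural domain it is then monotone and $I+F$ is onto, so it is maximal monotone. In Case 2, $F=I-N$ with $\|N\|\le1$, so $F$ is $\frac12$-cocoercive. For a skew-symmetric matrix $G$, put
\[
\Phi(G)=G\ \text{ in Case 1},\qquad\Phi(G)=I-\exp(-G)\ \text{ in Case 2}.
\]
Then $\Phi(G)$ is an admissible value of $F$ on a block, and $\|\Phi(G)-G\|\le\|G\|^2/2$. The metrics have the form
\begin{equation}\label{form}
M_k=D_k+W_k,\qquad I\preceq D_{k+1}\preceq D_k\preceq4I,\qquad0\preceq W_k\preceq I,
\end{equation}
with $D_k$ block diagonal. Hence $M_{k+1}\preceq(1+\eta_k)M_k$ with $\eta_k=\|W_{k+1}-W_k\|$. We shall make
\begin{equation}\label{total}
\sum_k\big(\|X_{k+1}-S_kX_k\|+\|W_{k+1}-W_k\|\big)
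\end{equation}
small.

Blocks are introduced one at a time. The initial value of $D$ on a new block applies at all earlier times too. This affects no earlier estimate, since the earlier $X_k$ and $W_k$ involve other blocks only.

Let $\J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and let $e_1,e_2,\dots$ denote coordinate vectors. Two blocks are present from the start. One is a line on which $F=0$ and $M_k=I$; it ensures that $\|U_k\|=1$. The other is $E_0=\R^2$, with $F=\Phi(\J)$ and $D_k=I$. Its first coordinate vector is denoted by $e^*$.

Most of the approximate orbit is obtained by sampling a path in continuous time.

\begin{definition}
A \emph{phase with bound $\Lambda$} is a time interval $\Pi=[\tau',\tau'')$ on which the metric $M=D+W$ is constant and
\[
X(\tau)=R\exp(-(\tau-\tau')\Gamma)y .
\]
Here $\Gamma$ is skew-symmetric, $\|\Gamma\|\le\Lambda$, $\|y\|=1$, and $R$ is a linear map into finitely many blocks with $\|R\|\le1$. We require
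\[
FR=MR\Gamma\ \text{ in Case 1},\qquad\|FR-MR\Gamma\|\le2\Lambda^2\ \text{ in Case 2}.
\]
A \emph{route} is a succession of phases. At the end of a phase, $D$ may decrease and $X$ may jump. The \emph{charge} of a phase is
\begin{equation}\label{charge}
(\text{size of its final jump})+2\|W\|+3\Lambda h_\Pi+3\Lambda^2s_\Pi .
\end{equation}
In this formula, $h_\Pi$ is the largest $h_k$ for which $[\tau_k,\tau_{k+1})$ meets $\Pi$. The number $s_\Pi$ is $\sum_{\tau_k\in\Pi}h_kt_k$ in Case 1 and $\sum_{\tau_k\in\Pi}h_k$ in Case 2. The charge of a route is the sum of the charges of its phases.
\end{definition}

Wherever a phase is placed in time, $h_\Pi\le1$ and $s_\Pi\le2(|\Pi|+1)$.

\begin{lemma}\label{sample}
Let a locally finite route cover $[\tau_m,\tau_n)$, where $n\le+\infty$, and put $X_k=X(\tau_k)$, $M_k=M(\tau_k)$. Then $\sum_{m\le k<n}\|X_{k+1}-S_kX_k\|$, plus the variation of $\{W_k\}_{m\le k<n}$ extended by zero, is at most the charge of the route.
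\end{lemma}

\begin{proof}
The terms $2\|W\|$ bound the variation. Let $\tau_k\in\Pi$, write $X_k=Ry'$ with $\|y'\|=1$ as in the definition, and put $\widetilde X=R\exp(-h_k\Gamma)y'$. In Case 1,
\[
S_kX_k=R\big(y'-h_k\Gamma(I+t_k\Gamma)^{-1}y'\big),
\]
so $\|S_kX_k-\widetilde X\|\le(h_kt_k+h_k^2/2)\Lambda^2\le2h_kt_k\Lambda^2$. In Case 2, $S_kX_k=X_k-h_kU_kFX_k$, so $\|S_kX_k-\widetilde X\|\le3h_k\Lambda^2$. These errors are covered by the last term of (\ref{charge}).

If no phase ends in $(\tau_k,\tau_{k+1}]$, then $\widetilde X=X_{k+1}$. Otherwise we use $\|\widetilde X-X_k\|\le\Lambda h_\Pi$. We also bound $\|X_{k+1}-X_k\|$ by the jumps in $(\tau_k,\tau_{k+1}]$ plus $h_k$ times the sum of the bounds of the phases meeting $[\tau_k,\tau_{k+1})$. Each phase occurs in the first estimate at most once, and in the second at most twice.
\end{proof}

\begin{definition}
Let $G$ be an invertible skew-symmetric $d\times d$ matrix and let $\Lambda\ge\|G\|$. A \emph{frame of type $G$ with bound $\Lambda$} is a linear map $R$ from $\R^d$ into one block such that, for the current $D$, we have $R^*DR=I$ and
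\[
FR=DRG\ \text{ in Case 1},\qquad\|FR-DRG\|\le\Lambda^2\ \text{ in Case 2}.
\]
A vector \emph{has frequency $\omega$} if it equals $Re_1$ for a frame $R$ of type $\omega\J$ with bound $\omega$.
\end{definition}

Suppose that a block carries $F=\Phi(G')$, and that $R^*DR=I$ and $G'R=DRG$. Then $R$ is a frame with bound $\max\{\|G\|,\|G'\|\}$. Also, composing a frame with an orthogonal matrix that commutes with $G$ gives a frame with the same type and bound.

\begin{lemma}\label{transfer}
Let $R_1,R_2$ be frames of type $G$ with bound $\Lambda$ in different blocks. Let $\|y\|=1$ and $0<\delta\le1/16$. There is a phase with bound $\Lambda$ that leads from $R_1y$ to $R_2y$, has $\|W\|\le16\delta$, and has duration
\[
\frac{(1+\delta)\pi\|G^{-1}\|}{2\delta}\le\frac{\pi\|G^{-1}\|}{\delta}.
\]
\end{lemma}

\begin{proof}
Let $R=(R_1,R_2)$, defined on $\R^2\otimes\R^d$, so that $R^*DR=I$. Put $\theta=\delta/\|G^{-1}\|$ and
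\[
Z=\frac{I+\theta\J\otimes G^{-1}}{1+\delta},\qquad W=DR(Z^{-1}-I)R^*D,\qquad\Gamma=Z(I\otimes G)=\frac{I\otimes G+\theta\J\otimes I}{1+\delta}.
\]
The matrix $Z$ is symmetric with spectrum in $[\frac{1-\delta}{1+\delta},1]$, and $\|DR\|\le2$. So $0\preceq W\preceq16\delta I$. The matrix $\Gamma$ is skew-symmetric, and $\|\Gamma\|\le\|G\|$ because $\theta\le\delta\|G\|$. Moreover $MR=DRZ^{-1}$, so $MR\Gamma=DR(I\otimes G)$. These data therefore define a phase with bound $\Lambda$.

In the stated time, the flow sends $e_1\otimes y$ to $-e_2\otimes Oy$, where $O=\exp(-\pi G/(2\theta))$. Performing the construction with $-R_2O^{-1}$ in place of $R_2$ gives the required endpoint.
\end{proof}

We call such a phase a \emph{transfer}. The next lemma combines transfers with decreases of $D$.

\begin{lemma}\label{freq}
Let $0<\omega\le1$ and $0<\epsilon\le1/20$. From any vector of frequency $\omega$ there is a route through new blocks to a vector of frequency $2\omega$, and another to a vector of frequency $\omega/2$. Each route has at most $1/\epsilon$ phases. These have bound $4\epsilon^{-4}\omega$ and durations at most $7\epsilon^{-3}/\omega$, and the durations depend only on $\omega$ and $\epsilon$. The jumps and the terms $2\|W\|$ add up to at most $42\epsilon$.
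\end{lemma}

\begin{proof}
All transfers use $\delta=\epsilon^2$. We first describe an operation called a \emph{stretch}. Suppose that the current vector is $R_1y$, where $R_1$ is a frame of type $G$. Let $V$ be symmetric, with $I\preceq V\preceq2I$ and $Vy=y$. Introduce a block $\R^d$ with $F=\Phi(VGV)$ and $D=V^2$. Then $R_2=V^{-1}$ is a frame of type $G$. Transfer to $R_2y=y$, and then lower $D$ to $I$ on this block. The identity is now a frame of type $VGV$, and the current vector is $y$.

For $G=\omega\J$, $y=e_1$ and $V=\operatorname{diag}(1,s)$, we have $VGV=s\omega\J$. So one stretch multiplies the frequency by any $s\in[1,2]$. This gives the first route.

For the second route, introduce a block $\R^4$ with $D=I$ and $F=\Phi(G_0)$, where $G_0=\omega(\J\oplus\frac\epsilon2\J)$. Transfer to $e_1$ in its first coordinate plane, and jump by at most $2\epsilon$ to
\[
y=(\sqrt{1-\epsilon^2},0,\epsilon,0).
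\]
The skew-symmetric matrix $\Psi=\omega G_0^{-1}$ satisfies $\|\Psi\|=2/\epsilon$ and $\|\Psi y\|=s_0:=\sqrt{5-\epsilon^2}$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{y,\Psi y\}$. The singular values of $P\Psi P$ are $s_0,s_0,0,0$.

Let $m$ be the least integer with $2^{-m}\le\epsilon^2$, and perform $m$ stretches with $V=2I-P$. The successive types are $G_l=V^lG_0V^l$. Since $V^{-m}=P+2^{-m}(I-P)$, the matrix $\Psi_m=\omega G_m^{-1}=V^{-m}\Psi V^{-m}$ satisfies
\[
\|\Psi_m-P\Psi P\|\le2\cdot2^{-m}\|\Psi\|\le4\epsilon .
\]
Thus $\R^4$ splits into two orthogonal planes invariant under $\Psi_m$. Its singular value on the first is some $s_1\in[2,3]$, and on the second it is at most $4\epsilon$. Let $Q$ project onto the second plane. Writing $y=P\Psi Pw$ with $\|w\|=1/s_0\le1/2$, we get
\[
\|Qy\|\le\|Q\Psi_mw\|+4\epsilon\|w\|\le4\epsilon .
\]
A jump of size at most $8\epsilon$ therefore leads to a unit vector of the first plane. This vector is $Re_1$ for a frame of type $(\omega/s_1)\J$. A last stretch, with $s=s_1/2$, produces frequency $\omega/2$.

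There are $m+2\le1/\epsilon$ phases. All the skew-symmetric matrices used as types have norm at most $4^m\omega\le4\epsilon^{-4}\omega$, and their inverses have norm at most $2/(\epsilon\omega)$. The estimates follow from Lemma \ref{transfer}.
\end{proof}

From now on, $C$ denotes absolute constants, and $n_0$ is an integer with $2^{-n_0/13}\le1/20$. We show that an arbitrarily long time can be spent at small charge, whatever the steps are.

\begin{lemma}\label{gap}
Let $n_0\le n\le n'$. For every sufficiently large $\Theta$, any vector of frequency $2^{-n}$ is the start of a route through new blocks that has duration exactly $\Theta$ and ends at frequency $2^{-n'}$. Its charge is at most $C2^{-n/13}$, wherever it is placed in time.
\end{lemma}

\begin{proof}
By (\ref{charge}), a route of Lemma \ref{freq} has charge at most $C(\epsilon+\epsilon^{-12}\omega)$. With $\epsilon=\omega^{1/13}$, its charge is at most $C\omega^{1/13}$ and its duration is at most $7\omega^{-17/13}\le7\omega^{-3/2}$.

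Choose $l$ with $40\cdot2^{3l/2}\le\Theta<40\cdot2^{3(l+1)/2}$. For large $\Theta$ we have $l>n'$. Halve the frequency from $2^{-n}$ down to $2^{-l}$, and then double it up to $2^{-n'}$. This has charge at most $C2^{-n/13}$ and takes time at most $14\sum_{i\le l}2^{3i/2}<\Theta$.

Spend the remaining time at the lowest frequency, in a phase with $W=0$ and $\Gamma=2^{-l}\J$. The charge of this phase is at most $3\cdot2^{-l}+6\cdot4^{-l}(\Theta+1)\le C2^{-l/2}$.
\end{proof}

In Case 2, the windows (\ref{bad}) consist essentially of steps with $h_k$ close to $1$, and sampling is inaccurate at frequencies of order one. The next two lemmas give a discrete substitute. A \emph{chain} is a finite sequence of vectors $Y_l$ of norm at most one, with a metric $M_l=D_l+W_l$ as in (\ref{form}) for each move $Y_l\to Y_{l+1}$. Its \emph{defect} is
\[
\sum_l\|Y_{l+1}-Y_l+M_l^{-1}(I-N)Y_l\| .
\]
We write $O_\phi=\exp(-\phi\J)$.

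\begin{lemma}\label{gram}
Let $\phi,\psi\in(0,\pi)$ and $\rho>0$. There exist a Euclidean space $E$, a linear map $N$ on $E$ with $\|N\|\le1$, a chain $Y_1,\dots,Y_n$ of defect at most $\rho$ with $W_l=0$ and $4I\succeq D_1\succeq\dots\succeq D_n=I$, and linear isometries $R,R':\R^2\to E$, such that
\[
Re_1=Y_1,\quad D_1R=R,\quad\|NR-RO_\phi\|\le\rho,\qquad R'e_1=Y_n,\quad\|NR'-R'O_\psi\|\le\rho .
\]
\end{lemma}

\begin{proof}
We choose a large integer $m$, and then a much larger $n$. The constants in $O(\cdot)$ may depend on $m$. For $j\in\mathbb Z$, put
\[
c_\phi(j)=\Big(1-\frac1m\Big)\Big(1-\frac{|j|}m\Big)_+\cos(j\phi)+\frac1m\mathbf 1_{\{j=0\}} .
\]
The first term is a product of positive definite sequences. So each Toeplitz matrix $(c_\phi(i-j))$ is $\succeq I/m$. With $\theta_i=\pi i/(2n)$, define
\[
\Sigma_{ij}=\cos\theta_i\cos\theta_j\,c_\phi(i-j)+\sin\theta_i\sin\theta_j\,c_\psi(i-j),\qquad0\le i,j\le n+1 .
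\]
Then $\Sigma\succeq I/m$ and $\Sigma_{ii}=1$. Let $Y_0,\dots,Y_{n+1}$ be a basis of $E=\R^{n+2}$ with Gram matrix $\Sigma$. Let $\{Y_i^*\}$ be the dual basis; its Gram matrix is $\Sigma^{-1}\preceq mI$.

\emph{The operator.} For $0\le i,j\le n$, let $\Sigma'_{ij}=\Sigma_{i+1,j+1}-\Sigma_{ij}$. These entries vanish if $i=j$ or $|i-j|\ge m$, and they are at most $2\pi/n$ in modulus. Put
\[
g_i=\sum_{j=i+1}^n\Sigma'_{ij}Y_{j+1}^*\qquad(0\le i\le n).
\]
For every coefficient vector $\zeta$, we have $\|\sum\zeta_ig_i\|\le O(1/n)\|\zeta\|$ and $\|\zeta\|^2\le m\|\sum\zeta_iY_i\|^2$. Since $\ip{g_i}{Y_{j+1}}+\ip{g_j}{Y_{i+1}}=\Sigma'_{ij}$,
\[
\ip{Y_{i+1}-g_i}{Y_{j+1}-g_j}=\Sigma_{ij}+\ip{g_i}{g_j}.
\]
Define $N_0Y_i=Y_{i+1}-g_i$ for $0\le i\le n$, and let $N_0$ vanish on the orthogonal complement of these $Y_i$. The last identity gives $\|N_0\|\le1+O(n^{-2})$. So $N=N_0/\max\{1,\|N_0\|\}$ satisfies, uniformly in $i$,
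\begin{equation}\label{N}
NY_i=Y_{i+1}-g_i+O(n^{-2}).
\end{equation}

\emph{The metrics.} Put
\[
f_i=n^{3/4}g_i-n^{-3/4}Y_{i+1}^*,\qquad D_l=I+\sum_{i=l}^{n-1}f_if_i^{\mathsf T}\qquad(1\le l\le n).
\]
As $\|\sum\zeta_if_i\|\le O(n^{-1/4})\|\zeta\|$, we have $\|D_1-I\|=O(n^{-1/2})$. The vector $f_i$ is orthogonal to $Y_0,\dots,Y_i$, and $\ip{f_i}{Y_{i+1}}=-n^{-3/4}$. Hence $D_1$ fixes $Y_0$ and $Y_1$. Moreover, for $1\le l<n$, (\ref{N}) gives
\[
D_l(Y_l-Y_{l+1})=Y_l-Y_{l+1}+n^{-3/4}f_l=(I-N)Y_l+O(n^{-3/2}).
\]
So the defect is $O(n^{-1/2})$.

\emph{The isometries.} Let $n\to+\infty$ and then $m\to+\infty$. The Gram matrix of $Y_0,Y_1,Y_2$ tends to $(\cos((i-j)\phi))$, which is the Gram matrix of $O_\phi^{-1}e_1,e_1,O_\phi e_1$. In particular, $\|Y_2-2\cos\phi\,Y_1+Y_0\|\to0$. Let $R$ be the isometry onto $\operatorname{span}\{Y_0,Y_1\}$ with $Re_1=Y_1$, oriented so that $\|RO_\phi^{-1}e_1-Y_0\|\to0$. Then $\|RO_\phi e_1-Y_2\|\to0$ as well. By (\ref{N}), $NR-RO_\phi$ tends to zero on the basis $O_\phi^{-1}e_1,e_1$ of $\R^2$. The same argument for $Y_{n-1},Y_n,Y_{n+1}$ gives $R'$.
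\end{proof}

\begin{lemma}\label{zeno}
For each $\epsilon\in(0,1)$ there is an integer $\ell$ with the following property. Let $R_1,R_2$ be linear isometries of $\R^2$ into different blocks, with $DR_i=R_i$ and $\|NR_i-R_iO_1\|\le\rho$. Then there is a chain of $\ell$ moves from $R_1e_1$ to $R_2e_1$, with $D$ constant and defect at most $\epsilon+2\ell\rho$. The variation of its sequence $W_l$, extended by zero, is at most $\epsilon$.
\end{lemma}

\begin{proof}
Choose $q$ with $\cos^q(\pi/(2q))>1-\epsilon/2$. Put $\delta=\epsilon/(2q)$ and $\delta'=\delta/(1+\delta)$. For $1\le i\le q$, let $P_i$ be the orthogonal projection of $\R^2$ onto the line at angle $\pi i/(2q)$, and let $Q_i=I-P_i$. Write $R=(R_1,R_2)$.

If $W=\delta R(Q_i\otimes I)R^*$, then $M^{-1}R=R((I-\delta'Q_i)\otimes I)$. Consequently
\[
\|(I-M^{-1}(I-N))R-RZ_i\|\le2\rho,\qquad Z_i=P_i\otimes O_1+Q_i\otimes\big((1-\delta')O_1+\delta'I\big).
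\]
Here $\|Z_i\|\le1$ and $\|(1-\delta')O_1+\delta'I\|<1$. Therefore, as $p\to+\infty$,
\[
Z_q^p\cdots Z_1^p(e_1\otimes e_1)=\cos^q\Big(\frac\pi{2q}\Big)\,e_2\otimes O_1^{pq}e_1+o(1).
\]
Fix $p$ such that the remainder has norm at most $\epsilon/2$, and let $\ell=pq$. Apply the $\ell$ factors one at a time and take the images under $R$. This gives a chain of defect at most $2\ell\rho$ that ends within $\epsilon$ of $R_2O_1^\ell e_1$. Replace its last vector by that point. Using $R_2O_1^{-\ell}$ in place of $R_2$ gives the stated endpoint. The variation of $W_l$ is at most $2q\delta=\epsilon$.
\end{proof}

When a chain is inserted into $\{X_k\}$, its \emph{charge} means its contribution to (\ref{total}), with $W$ extended by zero at both ends. We can now describe a visit to $e^*$.

\begin{lemma}\label{visit}
Let $n\ge n_0$ and $\omega=2^{-n}$. There are arbitrarily large times $\tau$ with the following property. If at time $\tau$ the construction arrives at a vector of frequency $\omega$ outside $E_0$, then it can be continued, with charge at most $C\omega^{1/2}$, to a vector of frequency $\omega$ in a new block. The continuation contains an index $k$ with $\|X_k-e^*\|\le1/4$.
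\end{lemma}

\begin{proof}
\emph{Case 1.} Let $\epsilon=\omega/n$. Double the frequency $n$ times, transfer to $e^*$ with parameter $\epsilon^2$, and halve the frequency $n$ times. By Lemmas \ref{transfer} and \ref{freq}, the jumps and the terms $2\|W\|$ add up to at most $C\omega$. The number of phases, their bounds and their durations depend only on $n$.

Start this route at time $\tau_{\min K}$, where $K$ satisfies (\ref{bad}) with $\Theta$ larger than the duration of the route. Since $h_k^2\le2h_kt_k$, every phase has $h_\Pi\le\sqrt{2\delta}$ and $s_\Pi\le\delta$. For small $\delta$, the charge is therefore at most $C\omega$. Also, the last sample before the arrival at $e^*$ is within $\sqrt{2\delta}\le1/4$ of $e^*$.

\emph{Case 2.} Let $\ell$ correspond to $\epsilon=\omega$ in Lemma \ref{zeno}, and put $\rho=\omega^2/(2\ell)$. Introduce two blocks $E'$ and $E''$ by Lemma \ref{gram}, with $(\phi,\psi)=(\omega,1)$ and $(\phi,\psi)=(1,\omega)$ respectively. Join the following four chains:
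\begin{itemize}
\item the chain in $E'$;
\item a chain of Lemma \ref{zeno} from its last vector to $e^*$;
\item a chain of Lemma \ref{zeno} from $e^*$ to the first vector of the chain in $E''$;
\item the chain in $E''$.
\end{itemize}
This is possible because $N=O_1$ on $E_0$. The resulting chain has some number $\ell'$ of moves, and both its defect and the variation of its $W_l$ are at most $C\omega$. Its first and last vectors have frequency $\omega$, since $\rho+\|I-O_\omega-\omega\J\|\le\omega^2$.

Take $K$ as in (\ref{bad}) with $\Theta=\ell'+1$ and $\delta=\omega$. The indices of $K$ with $h_k\le1/2$ have total length at most $2\omega$. So at least $\ell'$ indices have $h_k>1/2$. Assign the moves to the first $\ell'$ of them. At each other index of $K$ before the last move, put $X_{k+1}=X_k$ and use the metric of the next move. Recall that $S_k=I-h_kU_kF$ and $\|U_kFX_k\|\le2$. The additional error at step $k$ is thus at most $2\min\{h_k,1-h_k\}\le4v_k$. Hence the chain has charge at most $C\omega$.

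Finally, precede the chain by a transfer from the given vector to its first vector. Use the parameter $\omega^{1/2}$, and let the transfer end at $\tau_{\min K}$. It has bound $\omega$ and a fixed duration, at most $\pi\omega^{-3/2}$. Its charge is therefore at most $C\omega^{1/2}$.
\end{proof}

We come to the second main result.

\begin{theorem}\label{nec}
Let $\{(t_k,\lambda_k)\}$ satisfy (\ref{range}) and violate at least one of \emph{(C0)}, \emph{(C1)} and \emph{(C2)}. Then there exist a separable Hilbert space $H$, a linear maximal monotone operator $A$, a linear $\frac12$-cocoercive operator $B$, operators $U_k\succeq\frac15I$ of norm one satisfying (\ref{metric}), and $x_0\in H$, such that the iterates (\ref{alg}) with $\gamma_k=t_k$ and $a_k=b_k=0$ do not converge weakly to a zero of $A+B$.

If \emph{(C0)} holds, the iterates have no weak limit at all. In that case one can take $B=0$ when \emph{(C1)} fails, and $A=0$ when \emph{(C2)} fails.
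\end{theorem}

\begin{proof}
If (C0) fails, take $H=\R$, $A=0$, $B=I/2$, $U_k=I$ and $x_0=1$. Then $x_k\to\prod_i(1-h_i/2)>0$, whereas $\Omega=\{0\}$.

Suppose that (C0) holds. Let $n_j=n_*+j$ for $j\ge0$, where $n_*\ge n_0$ will be chosen below. Start at time $0$ from $e_1$ in a new plane with $F=\Phi(2^{-n_*}\J)$ and $D=I$. For $j=1,2,\dots$ in turn, proceed as follows. Choose a time $\tau$ from Lemma \ref{visit} with $n=n_j$. Take it so late that Lemma \ref{gap} provides a route, of duration greater than one, from the current vector to a vector of frequency $2^{-n_j}$ at time $\tau$. Follow that route, and then the continuation in Lemma \ref{visit}.

This defines $H$, $F$, and all $X_k$ and $M_k$, and (\ref{form}) holds. By Lemmas \ref{sample}, \ref{gap} and \ref{visit}, the sum (\ref{total}) is at most $C\sum_{j\ge0}2^{-(n_*+j)/13}$. Choose $n_*$ so that this is at most $1/20$. Then $U_k=M_k^{-1}$ satisfies (\ref{metric}) with $\alpha=1/5$, $\mu=1$ and $\sum\eta_k\le1/20$. Note that $0\in\Omega$.

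Let $x_0=X_0$ and $x_{k+1}=S_kx_k$. By Lemma \ref{diss}(i),
\[
\|x_{k+1}-X_{k+1}\|_{M_{k+1}}\le(1+\eta_k)\big(\|x_k-X_k\|_{M_k}+\sqrt5\,\|X_{k+1}-S_kX_k\|\big).
\]
Hence $\|x_k-X_k\|\le\exp(1/20)\sqrt5/20<1/4$ for all $k$. During each visit, $\ip{x_k}{e^*}\ge1/2$ for some $k$. Each route between visits avoids $E_0$ and contains some $\tau_k$, and there $\ip{x_k}{e^*}\le1/4$. So $\ip{x_k}{e^*}$ does not converge.
\end{proof}

Theorems \ref{suff} and \ref{nec} together give the announced characterization.

\begin{corollary}\label{iff}
For a sequence $\{(t_k,\lambda_k)\}$ satisfying (\ref{range}), the following are equivalent.

\noindent\emph{(i)} Conditions \emph{(C0)}, \emph{(C1)} and \emph{(C2)} hold.

\noindent\emph{(ii)} For every solvable problem (\ref{problem}) in every real Hilbert space, all metrics satisfying (\ref{metric}), and every $x_0$, the error-free iteration (\ref{alg}) with $\gamma_k=2\beta t_k/\|U_k\|$ converges weakly to a solution.
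\end{corollary}

\begin{remark}
Let $\lambda_k=1$, and let $\gamma_k\in(0,1]$ tend to zero, however slowly, with $\sum\gamma_k^2=+\infty$. For $t_k=\gamma_k$, condition (C0) holds and (C1) fails. So the proximal point theorem of Br\'ezis and Lions \cite{BL} does not extend to the metrics (\ref{metric}). More generally, by Remark \ref{order}, property (ii) of Corollary \ref{iff} cannot be characterized by the convergence or divergence of series $\sum\varphi(t_k,\lambda_k)$ with $\varphi\ge0$.
\end{remark}

\section{Applications}

We specialize the results to three standard problems. For brevity the errors are omitted.

\subsection{Application to the fixed point problem}

Let $N:H\to H$ be nonexpansive and have a fixed point. The variable metric Krasnosel'ski\u{\i}-Mann iteration is
\begin{equation}\label{KM}
x_{k+1}=x_k-h_kU_k(x_k-Nx_k),\qquad\|U_k\|=1,\quad0<h_k\le1 .
\end{equation}

\begin{theorem}
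The iteration (\ref{KM}) converges weakly to a fixed point for all such $H$ and $N$, all $x_0$, and all metrics of norm one satisfying (\ref{metric}), if and only if \emph{(C0)} and \emph{(C2)} hold.
\end{theorem}

\begin{proof}
Take $A=0$, $B=I-N$, $t_k=1$ and $\lambda_k=h_k$. Condition (C1) is then automatic, and Theorem \ref{suff} gives sufficiency. If (C0) or (C2) fails, the example in the proof of Theorem \ref{nec} has $A=0$, so it is of the form (\ref{KM}).
\end{proof}

For instance, $h_k=1-1/(k+2)$ guarantees convergence when $U_k=I$ \cite{Reich}, but not for variable metrics.

\subsection{Application to the variational inequality problem}

Let $Q\subset H$ be nonempty, closed and convex, and let $B$ be $\beta$-cocoercive. We seek $z\in Q$ with $\ip{Bz}{y-z}\ge0$ for all $y\in Q$. Denote by $P_Q^M$ the projection onto $Q$ in the norm $\|\cdot\|_M$.

\begin{theorem}
Suppose that a solution $z$ exists and that (\ref{metric}), (\ref{range}) and \emph{(C0)--(C2)} hold. Then
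\[
x_{k+1}=x_k+\lambda_k\big(P_Q^{U_k^{-1}}(x_k-\gamma_kU_kBx_k)-x_k\big)
\]
converges weakly to a solution, and $Bx_k\to Bz$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{suff} with $A$ the normal cone operator of $Q$.
\end{proof}

\subsection{Application to the convex minimization problem}

Let $f:H\to\R$ be convex with a $1/\beta$-Lipschitz gradient, and let $g$ be proper, lower semicontinuous and convex. Let $\operatorname{prox}_g^M(x)$ be the minimizer of $g+\frac12\|\cdot-x\|_M^2$.

\begin{theorem}
Suppose that $f+g$ has a minimizer $z$ and that (\ref{metric}), (\ref{range}) and \emph{(C0)--(C2)} hold. Then
\[
x_{k+1}=x_k+\lambda_k\big(\operatorname{prox}_{\gamma_kg}^{U_k^{-1}}(x_k-\gamma_kU_k\nabla f(x_k))-x_k\big)
\]
converges weakly to a minimizer, and $\nabla f(x_k)\to\nabla f(z)$.
\end{theorem}

\begin{proof}
The operator $\nabla f$ is $\beta$-cocoercive by the Baillon-Haddad theorem \cite{BC}. Apply Theorem \ref{suff} with $A=\partial g$ and $B=\nabla f$.
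\end{proof}

Taking for $g$ an indicator function covers constrained minimization. If moreover $f(x)=\frac12\operatorname{dist}^2(\mathcal Lx,Q')$, with $\mathcal L\ne0$ bounded and linear and $Q'$ nonempty, closed and convex, one obtains the split feasibility problem with $\beta=\|\mathcal L\|^{-2}$.

\section{Conclusions}

In the range $0<\lambda_k\le2-t_k$, conditions (C0)--(C2) are necessary and sufficient for the variable metric forward-backward algorithm to converge weakly on all solvable problems and for all metrics satisfying (\ref{metric}). Individual steps may be arbitrarily small or maximally relaxed, and no regularity in $k$ is needed. What must be excluded are arbitrarily long windows dominated by very small steps or by steps close to $(t,\lambda)=(1,1)$. The counterexamples for (C1) and (C2) use infinite dimension and nonsymmetric operators. We do not claim that these two conditions are necessary in finite dimension or for convex minimization.

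\end{document}
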